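# Sharp Error Certification for Neural PDE Solvers: Compactness Below the Order of the Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for physics-informed neural networks pass from a sampled residual to a continuous one by assuming that the residual is regular. For an equation of order $m$, this requires control of derivatives of order $m$ or more.

We show that equicontinuity of the derivatives of order $m-1$ suffices for networks of controlled size, with no restriction on the weights. Under a stability estimate, the solution error is at most a constant times the training error plus $K\omega(\delta_n)$. Here $\omega$ is the modulus of continuity of those derivatives, $\delta_n$ is the fill distance, and $K$ depends only on the architecture. The order $m-1$ and the term $K\omega(\delta_n)$ are both optimal. For shallow networks in a $C^{m-1,\alpha}$ ball, $0<\alpha<1$, trained on $n$ random points, the exact width condition for convergence is $o((n/\log n)^\alpha)$. We also find the exact uniform rate for Poisson's equation, apart from a logarithm at one exponent, and prove convergence to viscosity solutions of fully nonlinear elliptic equations without bounds on second derivatives.

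## 1 Introduction

Physics-informed neural networks (PINNs) solve an equation $O(g,\cdot)=0$ by making the residual of a network $f$ small at points $a_1,\dots,a_n$ (Raissi et al. 2019). A certificate for $f$ has to account for what the network does between these points.

Mukherjee, Fitzsimmons, Del Rey Fernández and Liu (2026), cited below as MFDL, obtain such certificates from compactness. For stable equations, their Theorem 4 gives
$$
\|f-g\|_\infty\le C\Big(\max_i|O(f,a_i)|+\omega_{\rm res}(\delta_n)\Big). \tag{1}
$$
The theorem is phrased with the modulus of continuity of the approximants. Its proof uses continuity of $O$ to pass to a common modulus $\omega_{\rm res}$ of the residuals. Their deterministic convergence theorems likewise assume that $O$ is continuous in the uniform norm. Differential operators are not, so applying (1) to an equation of order $m$ requires equicontinuity at order $m$.

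For arbitrary functions, regularity below order $m$ is not enough. A network, however, can oscillate only a limited number of times, whatever its weights. We use this to save a full derivative.

Our contributions are as follows.

1. We replace $\omega_{\rm res}(\delta_n)$ by $K\omega(\delta_n)$, where $\omega$ controls only derivatives of order below $m$ (Theorem 4). The residuals need not be equicontinuous or even uniformly bounded. Estimate (1) is the case with no top-order term.
2. We deduce convergence under this weaker compactness assumption, including for fully nonlinear degenerate elliptic equations (Theorems 1 and 2).
3. For random points we prove residual rates whose exponent does not depend on the dimension (Theorem 3). For Poisson's equation we obtain the uniform rate $(\log n/n)^{\min\{\alpha,(1+\alpha)/d\}}$ (Theorem 6).
4. We prove matching lower bounds (Theorems 5 and 6).

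## 2 Related Works

**Convergence of neural PDE solvers.** Shin et al. (2020) penalize a Hölder norm of the residual. The quadrature constants of Mishra and Molinaro (2023) depend on norms of the residual. Doumèche et al. (2023) show that unregularized PINNs overfit through steep transitions, and restore convergence with ridge and Sobolev penalties. Bonito et al. (2024) prove optimal recovery rates for residuals in Besov classes that embed compactly into the continuous functions. Ling et al. (2026) impose inverse inequalities on higher Sobolev norms of the residual.

Tepakbong et al. (2026) are closest to our treatment of random points. They use VC dimension to dispense with weight bounds for second-order equations, but keep a uniform $W^{2,\infty}$ bound. This is the Lipschitz endpoint $\omega(r)=r$ of our assumption.

All these results control the network or its residual at order $m$ or higher. With that smoothness they can give faster rates or stronger norms. We determine what holds below that order.

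**Geometry of neural networks.** Weight-independent bounds are known for sample complexity (Bartlett et al. 1998; Kratsios et al. 2026) and for the topology of superlevel sets (Gharesifard 2026). Proposition 1 adapts standard arguments of this kind, which go back to Warren (1968).

**Tools.** Counting grid cubes through components of slices is Vitushkin's method, and its application to critical values is due to Yomdin (see Yomdin and Comte 2004). Integrating the derivative of a definable function along lines appears in the uniform integrability lemma of Ioffe (2006). Lemma 4 below is a collocation version of Jensen's lemma (see Crandall et al. 1992).

## 3 Problem Formulation

Finite-dimensional spaces carry the maximum norm $|\cdot|$, and $B(x,r)$ denotes a closed ball in this norm. Let $X\subseteq[0,1]^d$ be the closure of a nonempty open set. Assume that each axis-parallel line meets $X$ in at most $\kappa$ intervals, as happens for convex and for semialgebraic domains.

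### 3.1 Equation Operator

Fix $m\ge1$. For $f\in C^m(\mathbb R^d;\mathbb R^{d_Y})$, let $Jf$ list the derivatives of order at most $m-1$, and let $D^mf$ list those of order $m$. The solution space $\mathcal G=C^{m-1}(X)$ is the completion of these functions under $\sup_X|Jf|$. We consider
$$
O(f,x)=\Phi\big(f,x,D^mf(x)\big),
$$
where $\Phi(f,x,z)$ is vector-valued and jointly continuous in $f\in\mathcal G$, $x\in X$ and $z$.

Write $O_0$ for the components that do not depend on $z$. They include the initial and boundary conditions. MFDL's continuity assumption corresponds to $m=1$ and $O=O_0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$.

**Definition 1.** Let $\Lambda\ge1$. A set $\mathcal C\subset\mathcal G$ is *$(\Lambda,\omega)$-admissible* if the following hold for all $f\in\mathcal C$, $x,y\in X$ and $z,z'$.

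- **(A1)** $|Jf(x)|\le\Lambda$ and $|Jf(x)-Jf(y)|\le\Lambda\omega(|x-y|)$.
- **(A2)** $|\Phi(f,x,0)|\le\Lambda$ and
$$|\Phi(f,x,z)-\Phi(f,y,z')|\le\Lambda|z-z'|+\Lambda(1+|z|)\,\omega(|x-y|).$$

Admissible sets are relatively compact, by Arzelà–Ascoli. Conversely, if $\Phi$ is affine in $z$, uniform continuity makes every compact set admissible for some $(\Lambda,\omega)$. So for quasilinear equations, admissibility is exactly relative compactness in $C^{m-1}$.

For $\omega(r)=r^\alpha$ on $[0,1]$, we write $\|f\|_{m-1,\alpha}$ for the least constant in the two inequalities of (A1).

### 3.2 Hypothesis Classes

A *coordinate subspace* is an affine subspace of $\mathbb R^d$ obtained by fixing some, possibly none, of the coordinates.

**Definition 2.** A function $f\in C^m(\mathbb R^d;\mathbb R^{d_Y})$ has *complexity* at most $K\ge1$ if the following holds. For every entry $P$ of $\pm D^mf$, every $t\in\mathbb R$, and every coordinate subspace $H$ of dimension $j\ge1$, each of the sets $\{P>t\}\cap H$ and $\{P\le t\}\cap H$ has at most $K^j$ connected components.

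A class $\mathcal F$ has *capacity* at most $V\ge1$ if, for each fixed entry $P_f$ of $(Jf,D^mf)$ and any $N\ge2$ pairs $(x_i,t_i)$, the vector $(\mathbf 1\{P_f(x_i)>t_i\})_{i\le N}$ takes at most $N^V$ values as $f$ ranges over $\mathcal F$.

A scalar $f\in C^2(\mathbb R^d)$ has *critical complexity* at most $K^*\ge1$ if
$$\{x:\det D^2(f-q)(x)=0,\ \nabla(f-q)(x)\in H\}$$
has at most $K^*$ components, for every polynomial $q$ of degree at most two and every coordinate subspace $H$.

The architecture alone bounds these quantities. Let $\mathcal N(L,W)$ be the feedforward networks with $L$ hidden layers, width $W$, activation $\sigma$, and arbitrary real weights.

**Proposition 1.** Statements about $K^*$ refer to scalar networks and $m=2$.

(a) If $\sigma$ is tanh, sigmoid, softplus or SiLU, then $K$, $V$ and $K^*$ are bounded on $\mathcal N(L,W)$.

(b) If $\sigma(t)=t_+^k$ with an integer $k>m$, then
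$$
K\le CW^L,\qquad K^*\le CW^{dL},\qquad V\le CW^{\min\{L,2\}},
$$
where $C$ depends only on $d,d_Y,k,L$.

### 3.3 Training Error

For points $a_1,\dots,a_n\in X$, which may change with $n$, set
$$
E_n^\infty(f)=\max_i|O(f,a_i)|,\qquad
E_n^p(f)=\Big(\frac1n\sum_i|O(f,a_i)|^p\Big)^{1/p},\qquad
\delta_n=\sup_{x\in X}\min_i|x-a_i|.
$$

Constants $c,C>0$ may depend on the dimensions, on $m,\kappa,\Lambda,\alpha,p$, on the equation, and, in statements about $t_+^k$ networks, on $k$ and $L$. They do not depend on $f$, $n$, $K$, $K^*$ or $V$. Proofs are in the appendices.

## 4 Convergence via Lower-Order Compactness

Call $g\in\mathcal G$ a *generalized solution* if it is a limit in $\mathcal G$ of $C^m$ functions whose residuals tend to zero in $L^1(X)$. Such a $g$ satisfies $O_0(g,\cdot)=0$. For linear equations with smooth coefficients it is also a distributional solution, so uniqueness theorems for weak solutions apply to it.

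**Theorem 1 (Sound approximation).** Suppose that $O$ has exactly one generalized solution $g$. Let the functions $f_n$ lie in a fixed $(\Lambda,\omega)$-admissible set and have complexity at most $K_n$, where $K_n\omega(\delta_n)\to0$. Assume either that

- $E_n^\infty(f_n)\to0$, or that
- $\sup_n n\delta_n^d<\infty$ and $E_n^p(f_n)\to0$ for some $p\ge1$.

Then $f_n\to g$ in $\mathcal G$.

When Hölder balls are admissible, the compactness hypothesis can be enforced by adding $\max\{0,\|f\|_{m-1,\alpha}-L_{\max}\}$ to the loss, with any $\alpha\in(0,1]$.

The condition on $K_n$ permits growing widths. If $g$ is the restriction of a $C^m$ function, shallow networks that are bounded in $C^m$ and have vanishing training error exist whenever $W_n\to\infty$, by density in $C^m$ (Pinkus 1999, Theorem 4.1).

For fully nonlinear elliptic equations, an $L^1$ residual need not identify the viscosity solution. The next theorem uses a different argument and does not need (A2).

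Let $F(x,u,p,A)$ be continuous and degenerate elliptic, meaning that $F(x,u,p,A)\ge F(x,u,p,A')$ whenever $A\le A'$. Take $m=2$ and $O(f,x)=F(x,f(x),\nabla f(x),D^2f(x))$.

**Theorem 2 (Viscosity solutions).**

(a) Let $f_n$ satisfy (A1) with fixed $(\Lambda,\omega)$ and have critical complexity at most $K_n^*$. If $K_n^*\omega(\delta_n)\to0$ and $E_n^\infty(f_n)\to0$, then every limit point of $(f_n)$ is a viscosity solution in the interior of $X$. If moreover $f_n\to\psi$ on $\partial X$, and the Dirichlet problem with data $\psi$ has a unique viscosity solution, then $f_n$ converges to it in $C^1(X)$.

(b) Suppose that $F$ is Lipschitz in $(p,A)$ on compact sets, and that $F(x,u,p,A)-F(x,v,p,A)\ge u-v$ for $u\ge v$. Let $g\in C^{2,\beta}(\mathbb R^d)$, $0<\beta\le1$, solve the equation on $X$. Every $f$ satisfying (A1) with critical complexity at most $K^*$ obeys
$$
\|f-g\|_\infty\le E_n^\infty(f)+\max_{\partial X}|f-g|+C\big(K^*\omega(\delta_n)\big)^{\beta/(1+\beta)},
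$$
where $C$ also depends on $g$.

## 5 Convergence Under Random Collocation

Now let the $a_i$ be independent and uniform on $X$. We assume that $\Phi$ depends on $f$ through finitely many evaluations.

- **(A3)** There are finitely many Borel maps $\pi_j:X\to X$ such that, for $f,f'\in\mathcal C$,
$$|\Phi(f,x,z)-\Phi(f',x,z)|\le\Lambda(1+|z|)\max_j|Jf(\pi_jx)-Jf'(\pi_jx)|.$$

Typically the $\pi_j$ are the identity and the projections onto the faces of a box.

**Theorem 3 (Random collocation).** Let $\mathcal F$ be a $(\Lambda,\omega)$-admissible class satisfying (A3), with complexity at most $K$ and capacity at most $V$. Let $n\ge2$ and $0<\gamma<1$, and suppose that
$$\varepsilon:=\frac{V\log n+\log(1/\gamma)}n\le1.$$
With probability at least $1-\gamma$, all $f\in\mathcal F$ satisfy
$$
\|O(f,\cdot)\|_{L^1}\le3E_n^1(f)+CK\omega(\varepsilon/K). \tag{2}
$$
If $\omega(r)=r^\alpha$, $1\le p<\infty$ and $p(1-\alpha)<1$, then with probability at least $1-\gamma$, all $f\in\mathcal F$ satisfy
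$$
\|O(f,\cdot)\|_{L^p}\le3E_n^p(f)+CK^{1-\alpha}\varepsilon^{\alpha-1+1/p}. \tag{3}
$$

Apply this with $\gamma=n^{-2}$ to classes $\mathcal F_n$ inside one admissible set satisfying (A3), and suppose that
$$K_n\,\omega\Big(\frac{V_n\log n}{nK_n}\Big)\to0.$$
If $g$ is the unique generalized solution, then Borel–Cantelli and compactness give the following. Almost surely, every sequence $f_n\in\mathcal F_n$ with $E_n^1(f_n)\to0$ converges to $g$. Since $E_n^1\le E_n^2$, this covers the mean squared loss.

## 6 Error Estimates and Their Sharpness

We measure the residual in the Morrey norm
$$
\|h\|_{\mathcal M}=\sup_Q\ \ell(Q)^{1-d}\int_{Q\cap X}|h|,
$$
where $Q$ ranges over axis-parallel cubes of side $\ell(Q)\le1$. It satisfies $\|h\|_{L^1}\le\|h\|_{\mathcal M}\le\|h\|_\infty$.

**Theorem 4 (Generalization error estimate).** Let $f$ lie in a $(\Lambda,\omega)$-admissible set and have complexity at most $K$. For any collocation points,
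$$
\|O(f,\cdot)\|_{\mathcal M}\le E_n^\infty(f)+CK\omega(\delta_n),\qquad
\|O_0(f,\cdot)\|_\infty\le E_n^\infty(f)+\Lambda\omega(\delta_n). \tag{4}
$$
Consequently, if some norm satisfies the stability estimate
$$
\|f-g\|\le C_0\big(\|O(f,\cdot)\|_{\mathcal M}+\|O_0(f,\cdot)\|_\infty\big), \tag{5}
$$
then
$$
\|f-g\|\le C_0\Big(2\max_i|O(f,a_i)|+CK\omega(\delta_n)\Big). \tag{6}
$$
If $\omega(r)=r^\alpha$, $1\le p<\infty$ and $p(1-\alpha)<1$, then also
$$
\|O(f,\cdot)\|_{L^p}\le E_n^\infty(f)+CK^{1/p}\delta_n^{\alpha-1+1/p}. \tag{7}
$$

**Remark (Choice of norm).** The second inequality in (4) does not use complexity. When $O=O_0$, condition (5) is uniform-norm stability, and that inequality recovers (1).

For the top-order components, (5) is stronger than uniform-norm stability. Section 7 verifies it for standard equations, and Theorem 2(b) treats equations for which only a maximum principle is available. Estimate (7) can be combined with $L^2$ energy estimates whenever $\alpha>1/2$.

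**Theorem 5 (Lower bound).** Let $X=[0,1]^d$, $\sigma(t)=t_+^k$ with $k>m$, $W\ge k+1$ and $0\le\alpha<1$. Define $h$ in either of two ways.

(i) The points have at most $N$ distinct first coordinates, where $N\ge N_0(\alpha)$, and $h=1/(24N)$.

(ii) The points are independent and uniform, $n\ge n_0(\alpha)$, and $h=(1-\alpha)\log n/(4n)$. In this case the conclusion holds with probability at least $1-n^{-2}$.

Then there is a network $f(x)=\varphi(x_1)$ in $\mathcal N(1,W)$ such that
$$
\|f\|_{m-1,\alpha}\le1,\qquad D^mf(a_i)=0\ \text{ for all }i,\qquad
\theta:=\int_0^1\varphi^{(m)}\ge c\min\{1,Wh^\alpha\}.
$$
Moreover, $\varphi=0$ on $[0,1/3]$, and $\varphi^{(m)}$ is nonnegative and supported in $[1/3,2/3]$.

We apply this to two problems, for both of which $f$ has zero training error.

The first is the Cauchy problem $\partial_1^mg=0$ with zero data on $\{x_1=0\}$. Its solution is $g=0$, and Taylor's formula gives the stability estimate $\|v\|_{L^1}\le C\|O(v,\cdot)\|_{L^1}$. Since $\varphi^{(m-1)}=\theta$ on $[2/3,1]$ and the lower derivatives are nonnegative, $\|f-g\|_{L^1}\ge c\theta$.

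The second is Laplace's equation, with $m=2$ and Dirichlet data $f|_{\partial X}$. Fix a test function $\zeta\ge0$ equal to one on $[1/3,2/3]^d$. Then
$$\int(f-g)\Delta\zeta=\int\zeta\,\varphi''\ge3^{1-d}\theta,$$
so $\|f-g\|_\infty\ge c\theta$.

These examples have three consequences.

- **The order is optimal.** Taking $\alpha=0$ shows that boundedness in $C^{m-1}$ is not enough, even at fixed width. In particular, a Lipschitz bound on $f$ does not suffice for second-order equations.
- **Estimate (6) is sharp.** The grid of $N^d$ cell centres has $\delta_n=1/(2N)$. On it the error can be $c\min\{1,W\delta_n^\alpha\}$, while $K\le CW$.
- **The width threshold is exact.** Let $0<\alpha<1$, and consider the Cauchy problem with random points. By (2), Proposition 1 and Theorem 5, with probability at least $1-2n^{-2}$,
$$
\sup\big\{\|f-g\|_{L^1}:f\in\mathcal N(1,W),\ \|f\|_{m-1,\alpha}\le1,\ E_n^\infty(f)=0\big\}
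\asymp\min\Big\{1,\,W\Big(\frac{\log n}n\Big)^\alpha\Big\}.
$$
Together with Section 5, this shows that vanishing training error almost surely forces convergence in this class if and only if $W_n=o((n/\log n)^\alpha)$.

## 7 Examples

### 7.1 Ordinary Differential Equation

Consider $\dot g=b(g)$, $g(0)=g_0$ on $[0,1]$, with $b$ Lipschitz. Gronwall's inequality gives
$$\|f-g\|_\infty\le e^{\operatorname{Lip}(b)}\big(|f(0)-g_0|+\|\dot f-b(f)\|_{L^1}\big).$$
Thus (6) holds in the uniform norm, with $\omega$ a modulus of continuity of $f$ itself. No bound on $\dot f$ is needed.

### 7.2 Elliptic PDE

Let $X=[0,1]^d$ with $d\ge2$, and let $\Delta g=S$ with $g=\psi$ on $\partial X$. With $\pi_j$ the projections onto the faces, put
$$O(f,x)=\big(\Delta f(x)-S(x),\ (f-\psi)(\pi_1x),\dots,(f-\psi)(\pi_{2d}x)\big).$$
Let $\Gamma(r)=r^{2-d}$ for $d\ge3$, and $\Gamma(r)=\log(4/r)$ for $d=2$. Comparison with the Newtonian potential of $|\Delta v|\mathbf 1_X$ gives
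$$
|v(x)|\le\max_{\partial X}|v|+C\int_X\Gamma(|x-y|)\,|\Delta v(y)|\,dy. \tag{8}
$$
Summing over dyadic annuli bounds the integral by $C\|\Delta v\|_{\mathcal M}$. Hence (5) holds in the uniform norm. For random points, the following rate improves on (6).

**Theorem 6 (Uniform rate for Poisson's equation).** Let $0<\alpha<1$ and $\|S\|_{0,\alpha}\le\Lambda$. Let $\mathcal F$ have complexity at most $K$ and capacity at most $V$. Take $n\ge3$ independent uniform points, and suppose that
$$\eta:=K^{1-\alpha}(V\log n/n)^\alpha\le1/2.$$
With probability at least $1-1/n$, for all $f\in\mathcal F$ and all $\psi$ with $\|f\|_{1,\alpha},\|\psi\|_{1,\alpha}\le\Lambda$,
$$
\|f-g\|_\infty\le C\Big(E_n^\infty(f)+\eta^{\min\{1,\,(1+\alpha)/(d\alpha)\}}\Big).
$$
If $\alpha=1/(d-1)$, the last term is multiplied by $\log(1/\eta)$.

Conversely, let $S=0$ and $\mathcal F=\mathcal N(L,W)$, with $\sigma(t)=t_+^k$, $k\ge3$, $L\ge2$ and $W\ge2d(k+1)$. With probability tending to one, there are such $f$ and $\psi$ with
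$$E_n^\infty(f)=0,\qquad\|f-g\|_\infty\ge c\,(\log n/n)^{\min\{\alpha,\,(1+\alpha)/d\}}.$$

For a fixed architecture the two rates agree, up to the logarithm at $\alpha=1/(d-1)$. By comparison, (1) gives $(\log n/n)^{1/d}$ for uniformly Lipschitz residuals. Theorem 6 is faster whenever $\alpha>1/d$, although it assumes no bound on the residual.

### 7.3 Parabolic and Hyperbolic PDE

For the heat equation on a space-time box, $L^1$ contraction and the maximum principle give (5) with the error measured in $L^1$. For the wave equation on an interval, d'Alembert's formula with reflections gives (5) in the uniform norm. In both cases $O_0$ collects the initial and boundary errors, and (6) needs only equicontinuous first derivatives.

## 8 Conclusions

For networks of controlled size, compactness in $C^{m-1}$ suffices to certify an equation of order $m$, and boundedness in $C^{m-1}$ does not. The resulting bounds are sharp in width and sample size for shallow $t_+^k$ networks.

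We do not prove that the dependence on width is optimal for deep networks, or that the rate in Theorem 2(b) is optimal. For tanh networks we show only that the complexity is finite. The estimates apply to the output of any optimizer, but do not show that an optimizer reaches a small loss.

## Appendix A: Estimation of Network Complexity

**Proof of Proposition 1.** (a) These activations are smooth and definable in the real exponential field, which is o-minimal (Wilkie 1996). The sets in Definition 2 form finitely many definable families, with the weights among the parameters. A definable family has a uniformly bounded number of components and finite VC dimension (van den Dries 1998, Chapters 3 and 5). Sauer's lemma then bounds $V$.

(b) We use this consequence of Basu et al. (2005): for $s\ge1$ polynomials of degree at most $D\ge1$ in $j$ variables, the realizations of all sign conditions have at most $(10sD)^j$ components in total.

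Fix a coordinate subspace $H$ of dimension $j\ge1$. The *pattern* of a point lists the signs, in $\{-,0,+\}$, of all pre-activations. Once the pattern of the earlier layers is fixed, the next layer has $W$ polynomial pre-activations of bounded degree. Hence at most $CW^{jL}$ patterns occur on $H$.

Given a pattern $s$, replace $\sigma$ by $t^k$ at the positive neurons and by $0$ at the others. This yields polynomial pre-activations $q_{s,\nu}$ and a polynomial output $f_s$. By induction on the layers, the set of points with pattern $s$ is
$$G_s=\{x\in H:\operatorname{sign}q_{s,\nu}(x)=s_\nu\text{ for all }\nu\}.$$
Since $k>m$, the chain rule shows that $f$ and $f_s$ have the same derivatives up to order $m$ on $G_s$. By continuity, the same holds on $\overline{G_s}$.

Let $E\subset H$ be defined by a bounded number of polynomial equations and inequalities of bounded degree in $(x,Jf,D^mf)$. Define $Z_s\subset H$ by the same conditions with $f_s$ in place of $f$, together with $\sum_{s_\nu=0}q_{s,\nu}^2=0$. Then $Z_s$ has at most $C$ components, each path connected, and $Z_s\cap\overline{G_s}\subset E$.

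In a component $E'$ of $E$, choose a point $x$ with the largest number of vanishing pre-activations, and let $s$ be its pattern. A path in $Z_s$ starting at $x$ cannot leave $G_s$. Indeed, its first exit point would belong to $E'$ and have an additional vanishing pre-activation. So $E'$ contains a whole component of $Z_s$.

It follows that $E$ has at most $CW^{jL}$ components. This bounds $K$, and taking $H=\mathbb R^d$ bounds $K^*$.

For $V$, let $\Pi$ be the number of parameters, so that $W\le\Pi\le CW^{\min\{L,2\}}$. Fix $N$ pairs $(x_i,t_i)$. Count patterns layer by layer in parameter space, finishing with the signs of $P_f(x_i)-t_i$. This gives at most $(CNW)^{(L+1)\Pi}$ vectors, which is at most $N^{C\Pi}$ when $N\ge W$. When $N<W$, use $2^N\le N^\Pi$. ∎

## Appendix B: Proofs of the Deterministic Estimates

Throughout this appendix, $f$ satisfies (A1) and has complexity at most $K$.

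**Lemma 1 (Large derivatives have small mass).** Let $0<\delta\le1$ and $M=\Lambda\omega(\delta)/\delta$. Then $M\ge1$, and
$$
\big\||D^mf|\,\mathbf 1\{|D^mf|>M\}\big\|_{\mathcal M}\le CK\omega(\delta). \tag{9}
$$
In particular, $\|D^mf\|_{\mathcal M}\le CK$. If $\omega(r)=r^\alpha$, $1\le p<\infty$ and $p(1-\alpha)<1$, then
$$
\int_{X\cap\{|D^mf|>M\}}|D^mf|^p\le CK\delta M^p. \tag{10}
$$

*Proof.* By concavity, $\omega(s)/s$ is nonincreasing, so $M\ge\Lambda$.

An entry $P$ of $\pm D^mf$ has the form $\partial_jv$, where $v$ is an entry of $\pm Jf$. A line in direction $j$ meets $X\cap\{P>M\}$ in at most $K+\kappa$ intervals. If one of them, $I$, has length $s>0$, then
$$Ms<\int_IP\le\Lambda\omega(s).$$
This forces $s<\delta$, and hence $\int_IP\le\Lambda\omega(\delta)$.

By Fubini's theorem, for any cube $Q$ of side $\ell$,
$$\int_{Q\cap X}P\,\mathbf 1\{P>M\}\le(K+\kappa)\Lambda\omega(\delta)\,\ell^{d-1}.$$
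Summing over $P$ proves (9). Taking $\delta=1$ bounds $\|D^mf\|_{\mathcal M}$.

For (10) with $\alpha<1$, apply (9) at the scales $2^{-j}\delta$, whose thresholds are $M_j=2^{j(1-\alpha)}M$. The region $M_j<|D^mf|\le M_{j+1}$ contributes at most
$$CM_{j+1}^{p-1}K(2^{-j}\delta)^\alpha\le CK\delta M^p\,2^{j(p(1-\alpha)-1)}.$$
These terms are summable. If $\alpha=1$, then $M=\Lambda$ for every $\delta$, and letting $\delta\to0$ in (9) shows that the integral in (10) vanishes. ∎

**Lemma 2 (Level crossings are rare).** For an entry $P$ of $\pm D^mf$, $t\in\mathbb R$ and $\delta>0$, let
$$U(P,t)=\Big\{x:\min_{B(x,\delta)}P\le t<\max_{B(x,\delta)}P\Big\}.$$
Then $\|\mathbf 1_{U(P,t)}\|_{\mathcal M}\le CK\delta$.

*Proof.* Let $Q$ have side $\ell$. If $\ell\le K\delta$, then $\ell^{1-d}|Q|\le K\delta$. Otherwise, cover the $\delta$-neighbourhood of $Q$ by a grid of $N^d$ closed cubes of side $\delta$, with $K\le N\le4\ell/\delta$.

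Call a set *mixed* if it meets both $\{P>t\}$ and $\{P\le t\}$. In each mixed cube, choose a mixed face of least dimension $j$, allowing the cube itself. Then $j\ge1$. Let $H$ be the coordinate subspace spanned by this face.

If $j=1$, the face contains an endpoint of one of the at most $K$ intervals that form $\{P>t\}\cap H$. There are at most $4K$ such faces in $H$.

If $j\ge2$, the relative boundary of the face is connected and is a finite union of closed unmixed faces. It therefore lies in one of the two sets. The relative interior then contains a whole component of the intersection of the other set with $H$. There are at most $2K^j$ such faces in $H$.

The grid has at most $CN^{d-j}$ subspaces of dimension $j$, and a face belongs to at most $2^d$ cubes. So the number of mixed cubes is at most
$$C\sum_{j=1}^dK^jN^{d-j}\le CKN^{d-1}.$$
If $x\in Q\cap U(P,t)$, then $B(x,\delta)$ is connected and mixed, so it meets a mixed cube. Therefore
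$$|Q\cap U(P,t)|\le(3\delta)^d\,CKN^{d-1}\le CK\delta\,\ell^{d-1}. \qquad∎$$

**Proof of Theorem 4.** Write $\delta=\delta_n$, $M=\Lambda\omega(\delta)/\delta$ and $z=D^mf$. For $x\in X$, let $a=a(x)$ be the nearest collocation point of least index. The bound on $O_0$ follows from (A2) with both last arguments equal to zero.

Condition (A2) also gives $|O(f,x)|\le\Lambda(1+|z(x)|)$. We distinguish three cases.

1. If $|z(x)|>M$, then $|O(f,x)|\le2\Lambda|z(x)|$.
2. If $|z(x)|\le M<|z(a)|$, then $|O(f,x)|\le2\Lambda M$, and $x\in U(P,M)$ for some $P$.
3. If $|z(x)|\le M$ and $|z(a)|\le M$, then
$$|O(f,x)|\le|O(f,a)|+\Lambda|z(x)-z(a)|+\Lambda(1+|z(x)|)\,\omega(\delta).$$
Every $t$ strictly between $P(x)$ and $P(a)$ has $x\in U(P,t)$. Hence $|P(x)-P(a)|\le\int_{-M}^M\mathbf 1_{U(P,t)}(x)\,dt$.

In all cases,
$$
|O(f,x)|\le|O(f,a(x))|+e_1(x)+e_2(x), \tag{11}
$$
where $e_1=2\Lambda|z|\,\mathbf 1\{|z|>M\}$ and
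$$
e_2=\Lambda\sum_P\Big(2M\,\mathbf 1_{U(P,M)}+\int_{-M}^M\mathbf 1_{U(P,t)}\,dt\Big)+\Lambda\omega(\delta)\big(1+\min\{|z|,M\}\big).
$$
Since $M\delta=\Lambda\omega(\delta)$, Lemmas 1 and 2 give
$$\|e_1\|_{\mathcal M}+\|e_2\|_{\mathcal M}\le CK\omega(\delta).$$
This proves (4), and (6) follows.

For (7), note that $e_2\le CM$, so that $\int_Xe_2^p\le CM^{p-1}K\omega(\delta)\le CK\delta M^p$. By (10), the same bound holds for $\int_Xe_1^p$. Take $p$-th roots and use (11). ∎

**Proof of Theorem 1.** Each set $\{x:a(x)=a_i\}$ has measure at most $(2\delta_n)^d$. Integrating (11) therefore gives
$$
\|O(f_n,\cdot)\|_{L^1}\le\min\big\{E_n^\infty(f_n),\ 2^dn\delta_n^dE_n^1(f_n)\big\}+CK_n\omega(\delta_n)\to0.
$$
The sequence is relatively compact by (A1). Each of its limit points is a generalized solution, and so equals $g$. ∎

## Appendix C: Proof of Random Collocation Convergence

We use the following consequence of Haussler (1992, Theorem 3). Let $\mathcal H$ be a class of measurable functions with values in $[0,C_1]$, separable in the uniform norm. Suppose that $N(t)$ bounds its $t$-covering number in the empirical $L^1$ metric of any $2n$ points. Then, for an absolute constant $c>0$ and every $\nu>0$,
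$$
\mathbb P\Big(\exists h\in\mathcal H:\ \mathbb Eh>\frac3n\sum_ih(a_i)+\nu\Big)\le4N(c\nu)\,e^{-c\nu n/C_1}. \tag{12}
$$

**Lemma 3.** Let $\mathcal F$ and $\varepsilon$ be as in Theorem 3, without requiring $\varepsilon\le1$. Fix a Borel set $Q\subset X$ and numbers $M,p\ge1$. With probability at least $1-\gamma$, all $f\in\mathcal F$ satisfy
$$
\int_{Q\cap\{|D^mf|\le M\}}|O(f,x)|^p\,dx\le\frac3n\sum_{a_i\in Q}|O(f,a_i)|^p+CM^p\varepsilon.
$$

*Proof.* Let $\chi(t)=\min\{1,(2-t)_+\}$, and put
$$h_f(x)=M^{-p}\,|O(f,x)|^p\,\chi\big(|D^mf(x)|/M\big)\,\mathbf 1_Q(x).$$
Let $T$ truncate each coordinate to $[-2M,2M]$. Replacing $D^mf$ by $TD^mf$ leaves $h_f$ unchanged. Thus (A2) and (A3) give $0\le h_f\le C$ and
$$
|h_f(x)-h_{f'}(x)|\le C\max_j|Jf(\pi_jx)-Jf'(\pi_jx)|+\frac CM\,|TD^mf(x)-TD^mf'(x)|.
$$
In particular, this class is separable.

Fix $2n$ points. At each point $x$, compare the entries of $Jf(\pi_jx)$ and of $D^mf(x)/M$ with thresholds spaced $c'/n$ apart in $[-\Lambda,\Lambda]$ and $[-2,2]$, respectively. Each entry undergoes at most $Cn^2$ comparisons. By the capacity bound, the outcomes divide $\mathcal F$ into at most $n^{CV}$ classes. Within a class, the values of $h_f$ at each point differ by at most $Cc'/n$.

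Choosing $c'$ small gives $N(c\nu)\le n^{CV}$ for all $\nu\ge1/n$. Now apply (12) with $\nu$ a sufficiently large multiple of $\varepsilon$, and use $|X|\le1$. ∎

**Proof of Theorem 3.** Set $\delta=\varepsilon/K$ and $M=\Lambda\omega(\delta)/\delta$. Apply Lemma 3 with $Q=X$ on the set $\{|D^mf|\le M\}$. On its complement, use $|O(f,\cdot)|\le2\Lambda|D^mf|$ and Lemma 1. Since $K\delta=\varepsilon$, we obtain
$$\|O(f,\cdot)\|_{L^p}^p\le3E_n^p(f)^p+CM^p\varepsilon.$$
This holds for $p=1$ with any modulus, and for $p(1-\alpha)<1$ in the Hölder case. Substituting the value of $M$ gives (2) and (3). ∎

## Appendix D: Fully Nonlinear Elliptic Equations

**Lemma 4 (A maximum principle at collocation points).** There is a constant $c=c(d)>0$ with the following property. Let $f$ have critical complexity at most $K^*$, let $q$ be a polynomial of degree at most two, and put $u=f-q$. Let $r,\mu>0$, and suppose that

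- $B(x_0,r+\delta_n)\subset X$;
- $u(x_0)\ge\mu+\max_{\partial B(x_0,r)}u$;
- $|\nabla u(x)-\nabla u(y)|\le c\mu/(rK^*)$ whenever $x,y\in X$ and $|x-y|\le\delta_n$.

Then some $a_i\in B(x_0,r+\delta_n)$ has $D^2u(a_i)$ negative definite and $|\nabla u(a_i)|\le\mu/r$.

*Proof.* Put $\rho=\mu/(2dr)$. By Sard's theorem, the set $\Sigma$ of critical values of the $C^1$ map $\nabla u:\mathbb R^d\to\mathbb R^d$ is null. For any coordinate subspace $H$, the set $\Sigma\cap H$ is a continuous image of a set with at most $K^*$ components. It therefore has at most $K^*$ components.

Divide a cube of side $\rho$ inside $[-\rho,\rho]^d$ into $N^d$ equal closed cubes. Translate it so that no vertex lies in $\Sigma$. If a small cube meets $\Sigma$, take a face of least dimension that does so. This face spans a subspace $H$ of positive dimension, and its relative interior contains a component of $\Sigma\cap H$. Hence at most $CK^*N^{d-1}$ small cubes meet $\Sigma$. With $N=\lceil2CK^*\rceil$, some small cube $Q$ misses $\Sigma$.

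Let $p$ be the centre of $Q$. On $B(x_0,r)$ we have $|p\cdot(x-x_0)|\le\mu/2$, so $u(x)-p\cdot x$ attains its maximum at an interior point $y$. There $\nabla u(y)=p$ and $D^2u(y)\le0$.

For $c$ small enough, the third hypothesis gives $\nabla u(B(y,\delta_n))\subset Q$. Thus $D^2u$ is nonsingular throughout this ball, and by continuity it is negative definite there. The ball contains a collocation point, at which $|\nabla u|\le\rho$. ∎

**Proof of Theorem 2.** (a) Pass to a subsequence with $f_n\to f$ in $C^1(X)$. To prove the subsolution inequality, it suffices to consider quadratics $q$ for which $f-q$ has a strict local maximum at an interior point $x_0$.

Fix a small $r>0$. For large $n$, the first two hypotheses of Lemma 4 hold for $f_n-q$, with a fixed $\mu>0$. The third holds because $\nabla(f_n-q)$ varies by at most $C\omega(\delta_n)$ over distance $\delta_n$, and $K_n^*\omega(\delta_n)\to0$.

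We obtain a collocation point $a\in B(x_0,2r)$ with $D^2f_n(a)\le D^2q$. By ellipticity,
$$F\big(a,f_n(a),\nabla f_n(a),D^2q\big)\le E_n^\infty(f_n).$$
Let $n\to\infty$ and then $r\to0$. Since $\nabla f(x_0)=\nabla q(x_0)$, this gives $F(x_0,f(x_0),\nabla q(x_0),D^2q)\le0$.

The supersolution inequality follows by applying the lemma to $q-f_n$. The last assertion follows from compactness and uniqueness.

(b) Put $r=(K^*\omega(\delta_n))^{1/(1+\beta)}$ and $\lambda=C_1r^\beta$, where $C_1$ is a large constant. Since $f-g$ is bounded, we may assume that $r,\lambda\le1$. Then $\delta_n\le\omega(\delta_n)\le r$.

Let $v=f-g$ attain its maximum over $X$ at $x_0$. If $B(x_0,2r)$ meets $\partial X$, then $v(x_0)\le\max_{\partial X}|v|+Cr$.

Otherwise, let $q$ be the quadratic Taylor polynomial of $g$ at $x_0$ plus $\lambda\|x-x_0\|_2^2$. For $C_1$ large, the second hypothesis of Lemma 4 holds with $\mu=\lambda r^2/2$. So does the third, because $\mu/(rK^*)=C_1\omega(\delta_n)/2$.

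At the resulting point $a\in B(x_0,2r)$,
$$D^2f(a)\le D^2q,\qquad|D^2q-D^2g(a)|+|\nabla f(a)-\nabla g(a)|\le C\lambda.$$
If $v(a)\ge0$, the assumptions on $F$ yield
$$
E_n^\infty(f)\ge F\big(a,f(a),\nabla g(a),D^2g(a)\big)-C\lambda\ge v(a)-C\lambda.
$$
Whatever the sign of $v(a)$, we conclude that $v(x_0)\le v(a)+Cr\le E_n^\infty(f)+Cr^\beta$. The minimum of $v$ is treated symmetrically. ∎

## Appendix E: Lower Bounds and Poisson's Equation

**Proof of Theorem 5.** Let
$$I=\min\{\lfloor W/(k+1)\rfloor,\ \lfloor h^{-\alpha}\rfloor\}\ge1.$$
Divide $[1/3,2/3]$ into $4I$ equal intervals, and call every second one a *block*. We claim that $I$ of the $2I$ blocks each contain an open interval of length $h$ that avoids the first coordinates of all points.

In case (i), we have $I\le N$ for large $N$. At least $I$ blocks contain at most $N/I$ first coordinates. Each of these has a gap of length at least $1/(12(N+I))\ge h$.

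In case (ii), each block contains at least $h^{\alpha-1}/24$ disjoint open intervals of length $h$. Each is empty with probability $(1-h)^n\ge n^{-(1-\alpha)/2}$. Occupancy numbers are negatively associated (Dubhashi and Ranjan 1998), so the probability that all are occupied is at most the product of the individual probabilities. This product is at most
$$\exp\big(-n^{-(1-\alpha)/2}h^{\alpha-1}/24\big).$$
A union bound over $I\le n$ blocks proves the claim for large $n$.

Write the empty intervals as $(s_j,s_j+h)$. Let $b\ge0$ be the B-spline of degree $k-m$ with equally spaced knots, support $[0,1]$ and integral one. Define $\varphi$ to vanish for $t\le1/3$ and to satisfy
$$\varphi^{(m)}(t)=c_0h^{\alpha-1}\sum_{j=1}^Ib\big((t-s_j)/h\big).$$
The spline $b$ is a combination of $k-m+2\le k+1$ truncated powers of degree $k-m$. Hence $\varphi(x_1)\in\mathcal N(1,W)$. Its $m$-th derivatives vanish at every $a_i$, and
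$$\theta=c_0Ih^\alpha\ge c\min\{1,Wh^\alpha\}.$$

It remains to bound the Hölder norm. An interval of length $t<1/(12I)$ meets at most one block, so $\varphi^{(m-1)}$ increases on it by at most
$$Cc_0h^{\alpha-1}\min\{t,h\}\le Cc_0t^\alpha.$$
A longer interval meets at most $CIt$ blocks, so the increase is at most $Cc_0Ith^\alpha\le Cc_0t$. The lower derivatives are bounded by integration. A small choice of $c_0$ gives $\|f\|_{m-1,\alpha}\le1$. ∎

**Proof of Theorem 6.** Write $\tau=E_n^\infty(f)$, $R=\Delta f-S$ and $\varepsilon=V\log n/n$. Let $r\le1$ be the least power of two with $r^d\ge\eta^{1/\alpha}$. Then $r^d\ge\varepsilon$, and there are at most $2n$ dyadic cubes in $X$ with side $\ell\ge r$.

*Local residual bounds.* For each such cube $Q$, put
$$\delta_\ell=\frac{\varepsilon}{K\ell^{d-1}}\le1,\qquad M_\ell=\Lambda\delta_\ell^{\alpha-1}.$$
Apply Lemma 3 to the operator $\Delta f-S$, with $p=1$, $M=M_\ell$ and $\gamma=n^{-4}$.

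Since $n\ell^d\ge\log n$, Chernoff's bound shows that each $Q$ contains at most $Cn\ell^d$ points, except with probability $n^{-4}$. A union bound over a grid gives $\delta_n\le C(\log n/n)^{1/d}\le Cr$, except with probability $n^{-3}$. All these events hold together with probability at least $1-1/n$, and none depends on $\psi$.

Adding the tail estimate (9) at scale $\delta_\ell$, we obtain
$$
\int_Q|R|\le C\big(\tau\ell^d+M_\ell\varepsilon+K\delta_\ell^\alpha\ell^{d-1}\big)\le C\big(\tau\ell^d+\eta\,\ell^{(d-1)(1-\alpha)}\big). \tag{13}
$$

*Boundary error.* We claim that
$$
\max_{\partial X}|f-\psi|\le2\tau+C\delta_n^{1+\alpha}. \tag{14}
$$
This is trivial if $8\delta_n>1$. Otherwise, take a $(d-1)$-dimensional cube $Q'$ of side $8\delta_n$ in a face. On $Q'$, the function $f-\psi$ is within $C\delta_n^{1+\alpha}$ of an affine function $A$.

Every point of $Q'$ is within $2\delta_n$ of a projected collocation point that lies in $Q'$. Over that distance, $A$ changes by at most a quarter of its oscillation on $Q'$, hence by at most $\frac12\max_{Q'}|A|$. Thus $\max_{Q'}|A|\le2\tau+C\delta_n^{1+\alpha}$, which proves (14).

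*Interior error.* Fix $x\in X$, and let $A$ now be the affine Taylor polynomial of $f$ at $x$. Take a smooth cutoff $0\le\chi\le1$ that equals one on $B(x,r)$, is supported in $B(x,2r)$, and satisfies $|D^j\chi|\le Cr^{-j}$ for $j\le2$. The function $w=\chi(f-A)$ satisfies, on $X$,
$$
|w|\le Cr^{1+\alpha},\qquad
|\Delta(f-g-w)|\le|R|\,\mathbf 1_{X\setminus B(x,r)}+Cr^{\alpha-1}\mathbf 1_{B(x,2r)}.
$$
Apply (8) to $f-g-w$. Cover each annulus $\ell\le|y-x|\le2\ell$ by boundedly many dyadic cubes of side $\ell$. Using (13) and (14), we find
$$
|f(x)-g(x)|\le C\tau+Cr^{d-1+\alpha}\,\Gamma(r)+C\eta\sum_{r\le\ell\le1}\Gamma(\ell)\,\ell^{(d-1)(1-\alpha)},
$$
where the sum is over dyadic $\ell$. Since $r^{d\alpha}\le C\eta$, the middle term is absorbed by the term $\ell=r$.

For $d=2$ the sum is bounded. For $d\ge3$ it equals $\sum_\ell\ell^{1-(d-1)\alpha}$, and there are three cases.

- If $(d-1)\alpha<1$, the sum is bounded.
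- If $(d-1)\alpha=1$, it is at most $C\log(1/\eta)$.
- If $(d-1)\alpha>1$, it is at most $Cr^{1-(d-1)\alpha}$, and $\eta\,r^{1-(d-1)\alpha}\le\eta^{(1+\alpha)/(d\alpha)}$.

This proves the upper bound.

*Lower bound.* Univariate polynomials of degree at most $k$ are spanned by
$$(t+j)^k=\sigma(t+j)+(-1)^k\sigma(-t-j),\qquad0\le j\le k.$$
So a layer of width $2d(k+1)$ can compute $\|x-x_0\|_2^2$, or pass on a scalar unchanged. In particular, the Laplace example after Theorem 5 belongs to $\mathcal N(L,W)$. It has error at least $c(\log n/n)^\alpha$.

For the other exponent, place $cn/\log n$ disjoint cubes of volume $\log n/(4n)$ in $X$. Each is empty with probability at least $n^{-1/2}$. By negative association, one of them is empty with probability tending to one. It contains a Euclidean ball with centre $x_0$ and radius $\rho\ge c(\log n/n)^{1/d}$. The network
$$f(x)=c_0\,\rho^{1+\alpha}\,\sigma\big(1-\|x-x_0\|_2^2/\rho^2\big)$$
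belongs to $\mathcal N(L,W)$ and has $\|f\|_{1,\alpha}\le1$ for small $c_0$. With $\psi=0$, its training error is zero and $\|f-g\|_\infty=c_0\rho^{1+\alpha}$. Taking the larger of the two errors completes the proof. ∎
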